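# The Numerical Price of Attribute-Efficient Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent learns over the $\ell_1$ ball of $\mathbb R^d$ in $O(\log d)$ rounds. We ask whether any online learner driven by subgradients can be this fast and also numerically stable, meaning that two runs which differ only in rounding errors produce nearby models. First, no deterministic learner can, at any precision. With a horizon of at most $d^{1/30}$, it either has linear regret or has two runs at average distance $\Omega(1/\log d)$. With a horizon of at most $d^{c/\log\log d}$, the distance is a constant. Second, a randomized learner whose runs share a seed needs $(\frac12-o(1))\log_2 d$ bits of precision. Lastly, $O(\log(dT))$ bits and a shared seed suffice for optimal regret over $T$ rounds, with identical runs. The lower bounds assume nothing about the update rule, its continuity, its memory or its running time.

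## 1 Introduction

We study online learning of a linear model under an $\ell_1$ constraint. In round $t=0,\dots,T-1$, the learner chooses $w_t\in W=\{w\in\mathbb R^d:\|w\|_1\le1\}$ and receives a subgradient at $w_t$ of a convex loss $f_t:\mathbb R^d\to\mathbb R$. The losses are 1-Lipschitz for the $\ell_1$ norm, as the hinge loss is on features in $[-1,1]$. For every $u\in W$, the goal is a small average regret

$$\frac1T\sum_{t<T}\big(f_t(w_t)-f_t(u)\big).\tag{1}$$

Exponentiated gradient [9] and the $p$-norm algorithms [7] bring (1) below $\epsilon$ with $T=O(\epsilon^{-2}\log d)$. We call a learner *attribute-efficient* if $T=\mathrm{poly}(\log d,1/\epsilon)$ suffices.

Xie, Fan, Verscheure and Ren [14] argued that mirror descent pays for this efficiency with numerical instability. They observed that the $p$-norm link with $p\approx\ln d$ spreads the weights so widely that small ones disappear from floating-point inner products. This leaves open whether the price belongs to one link function or to attribute efficiency itself. We settle this question for forward error, that is, the distance between two computations of the same model.

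In Euclidean geometry, forward error is well understood. Gradient descent with a small step is stable even on nonsmooth losses [4]. Ahn et al. [2] introduced the deviation between two runs with inexact gradients and found dimension-free trade-offs, with nonsmooth lower bounds for methods that stay in the span of their gradients. Regularization also gives reproducibility for a fixed objective [15]. Outside Euclidean geometry, a mirror descent step can be expansive [3], and mirror descent can amplify an initial error exponentially [13]. These last results concern one family of algorithms, so they do not exclude a stable replacement.

We prove lower bounds for all learners with subgradient feedback. First, no deterministic learner is both attribute-efficient and stable, however small the rounding errors are (Theorem 2). Second, a shared random seed helps only if the arithmetic has $\Omega(\log d)$ bits (Theorem 1). Lastly, this order of precision is sufficient (Theorems 3 and 4).

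## 2 Numerical Challenges in Attribute-Efficient Learning

A *learner* is any rule that computes $w_t\in W$ from the earlier answers $g_0,\dots,g_{t-1}$ and possibly a random seed. A vector $g$ is a *$\rho$-answer* for $f$ at $w$ if

$$\|g-\hat g\|_\infty\le\rho\quad\text{for some }\hat g\in\partial f(\tilde w)\text{ with }\|\tilde w-w\|_1\le\rho .$$

We speak of $\log_2(1/\rho)$ bits of precision. A *$\rho$-oracle* is a rule that returns a $\rho$-answer in each round. Losses and oracles are fixed before the seed is drawn.

Let $\mathrm{Reg}_\rho$ be the supremum of the expectation of (1) over losses, $\rho$-oracles and $u\in W$. Let $\mathrm{Dev}_\rho$ be the supremum of

$$\frac1T\sum_{t<T}\mathbb E\|w_t-w'_t\|_1,$$

where the two runs have the same losses and seed but use two $\rho$-oracles. Both quantities are nonnegative and nondecreasing in $\rho$. When $\rho=0$, the oracles differ only in which subgradient they choose at a kink.

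Gradient descent gives a baseline. With step $\eta$, Euclidean projection and $w_0=0$, it has $\mathrm{Reg}_0\le1/(2\eta T)+\eta d/2$. By monotonicity of subgradients, $\|w_t-w'_t\|_2^2$ grows by at most $4\eta^2d$ per round, as in [4]. Hence $\mathrm{Dev}_0\le2\eta d\sqrt T$. With $\eta=\epsilon/(2d\sqrt T)$, both quantities are at most $\epsilon$ once $T\ge4d^2/\epsilon^4$.

Table 1 lists the remaining notation.

**Table 1: Notation**

| Notation | Definition |
|---|---|
| $B$ | Integer parameter, $2\le B\le T$ |
| $L,\ Q,\ \lambda$ | $\lceil\log_BT\rceil,\quad T^2(7L)^L,\quad 1/(32B^2L)$ |
| $[v]_\theta$ | $v$ with each entry clipped to $[-\theta,\theta]$ |
| $\lceil y\rceil_2$ | Least $2^k\ge y$ with $k\in\mathbb Z$, for $y>0$ |
| $e_i$ | The $i$-th unit vector |

### 2.1 Two Histories for the Same Losses

Both lower bounds use one construction. Each feature is useful for a period, and the two runs see this period begin at different times. Neither run can predict the difference between its next gradient and that of the other run. This keeps both runs near a kink of a common loss. At the same time, the learner can profit from useful features only by letting its runs disagree. The chain of overlapping views is similar to that in Rubinstein's electronic mail game [12].

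**Lemma 1.** *There are a finite set $\Omega$ of labels, a distribution $\pi$ on $\Omega$ with all probabilities at least $1/Q$, a $\pi$-preserving involution $a\mapsto\bar a$, maps $S_0,\dots,S_T$ on $\Omega$, and functions $x_t,z_t:\Omega\to\mathbb R$ for $t<T$, with the following properties.*

*Draw $a\sim\pi$ and an independent bit $\xi$ with $\Pr(\xi=0)=\lambda$. Let $a'=\bar a$ if $\xi=1$, and let $a'$ be a fresh draw from $\pi$ otherwise. Then for all $t<T$:*

- *(a) $S_{t+1}$ determines $S_t$ and $x_t$. Also $|x_t|\le1$, $|z_t|\le5B$ and $z_t(\bar a)=-z_t(a)$.*
- *(b) $\mathbb E[x_t(a)-x_t(a')\mid S_t(a)]=0$.*
- *(c) $\mathbb E[x_t(a)-\xi z_t(a)\mid S_t(a)]=0$.*
- *(d) A label $a^*$, the same for all $t$, has $x_t(a^*)=x_t(\bar a^*)=\frac12$. Some label $a_t^\circ$ has $x_t(a_t^\circ)-x_t(\bar a_t^\circ)\ge\frac12$.*

*Proof.* Put $D=5BL$. For each level $k\in\{0,\dots,L-1\}$ and each multiple $s$ of $B^k$ in $[0,T)$, create an edge with ends $s$ and $s+B^k$ and weight $D^{-k}$. It expires at the least multiple of $B^{k+1}$ exceeding $s$. Add a loop with two ends at $0$, weight $D^{-(L-1)}$ and expiry $T$.

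A label consists of an edge, one of its two ends, and a sign. Let $\pi$ be proportional to the edge weight, and let the involution switch the end. The labels have total weight at most $4(10T/9+1)\le7T$. Since $7TD^{L-1}\le7T^2(5L)^{L-1}\le Q$, all probabilities are at least $1/Q$.

For a label $a$ with end $\beta$, sign $\sigma$ and expiry $e$, define its state by

$$S_t(a)=\begin{cases}a&\text{if }t\ge e,\\ \text{unborn}&\text{if }t<e\text{ and }t\le\beta,\\(\sigma,\beta)&\text{if }\beta<t<e.\end{cases}$$

Fix $t<T$ and put $P_k=B^k\lfloor t/B^k\rfloor$. The unexpired level-$k$ edges with left end at most $t$ are of two kinds. At most $B-1$ of them form a path from $P_{k+1}$ to $P_k$. One more, called *pending*, starts at $P_k$ and ends after $t$. The paths join into one path $0=\beta_0<\dots<\beta_m=t$ with $m\le BL$, along which the levels do not increase.

For $j<m$, let $n_j$ be the weight of the path edge $(\beta_j,\beta_{j+1})$, and put $n_{-1}=0$. Let $\ell_j$ be the total weight of pending edges at $\beta_j$. The total weight of unexpired ends at $\beta_j$ is

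$$c_j=n_{j-1}+n_j+\ell_j+2D^{-(L-1)}\mathbf 1\{j=0\}.$$

The pending edges at $\beta_0,\dots,\beta_j$ have distinct levels, all higher than that of path edge $j$. Also $\sum_{i\le j}n_i\le(B-1)n_jD/(D-1)\le Bn_j$. Therefore

$$\sum_{i\le j}\ell_i\le\frac{n_j}{D-1},\qquad\sum_{i\le j}c_i\le4Bn_j.\tag{2}$$

Set $r_0=\frac12$. For $j<m$, define $r_{j+1}$ and $y_j$ by

$$n_j(r_{j+1}-r_j)=\sum_{i\le j}\Big(\ell_i+\frac{\lambda c_i}{1-\lambda}\Big)r_i,\qquad(1-\lambda)n_jy_j=\sum_{i\le j}c_ir_i.\tag{3}$$

If $r_0,\dots,r_j\in[\frac12,1]$, then (2) gives $0\le r_{j+1}-r_j\le1/(D-1)+8B\lambda\le1/(2BL)$. By induction all $r_j$ lie in $[\frac12,1]$, and then $0\le y_j\le5B$.

Let $x_t=\sigma r_j$ on unexpired labels with sign $\sigma$ and end $\beta_j$, for $0\le j\le m$. Let $z_t=\sigma y_j$ on the left end of path edge $j$, and $z_t=-\sigma y_j$ on its right end. All other values are zero. Property (a) follows from the definitions. For (d), take positive labels on the loop and on the left end of the level-0 edge $(t,t+1)$.

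By sign symmetry, $x_t$ has mean zero under $\pi$. Thus $\mathbb E[x_t(a')\mid a]=(1-\lambda)x_t(\bar a)$. Properties (b) and (c) hold on expired states because $x_t(a)$, $x_t(\bar a)$ and $z_t(a)$ vanish there. They hold on the unborn state by sign symmetry.

It remains to consider a state $(\sigma,\beta_j)$ with $j<m$. The weighted sum of $\sigma x_t(a)$ over this state is $c_jr_j$. By (3), the weighted sum of $\sigma x_t(\bar a)$ is

$$(c_j-\ell_j)r_j+n_j(r_{j+1}-r_j)-n_{j-1}(r_j-r_{j-1})=\frac{c_jr_j}{1-\lambda}.$$

The weighted sum of $\sigma z_t(a)$ is $n_jy_j-n_{j-1}y_{j-1}$, which has the same value. This proves (b) and (c). ∎

From now on, take independent copies $(a_i,a'_i,\xi_i)$ for the $d$ features, and write

$$X_t=(x_t(a_i))_i,\qquad X'_t=(x_t(a'_i))_i,\qquad Z_t=(\xi_iz_t(a_i))_i.$$

Let $\mathcal F_t$ be generated by the states $S_t(a_i)$, and $\mathcal F'_t$ by the states $S_t(a'_i)$. Suppose that $v$ is $\mathcal F_t$-measurable with $\|v\|_2^2\le V$. The features remain independent given $\mathcal F_t$. By (b) and (c), the two inner products below have conditional mean zero, so Hoeffding's inequality gives

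$$\Pr\big(|\langle X_t-X'_t,v\rangle|>\tau\big)\le2e^{-\tau^2/(8V)},\tag{4}$$

$$\Pr\big(|\langle X_t-Z_t,v\rangle|>\tau\big)\le2e^{-\tau^2/(72B^2V)}.\tag{5}$$

Exchanging $a$ and $a'$ preserves the joint law and negates $Z_t$. Hence the same statements hold for $\mathcal F'_t$, with $X'_t+Z_t$ in (5).

Concentration requires that no feature has much weight, so we charge for large weights. For $x\in[-1,1]^d$ and $\theta>0$, define

$$F_{x,\theta}(v)=-\langle x,[v]_\theta\rangle+\sum_i(|v_i|-\theta)_+,\qquad G_{x,\theta}(v)_i=\begin{cases}-x_i&\text{if }|v_i|\le\theta,\\ \operatorname{sgn}v_i&\text{otherwise.}\end{cases}$$

In coordinate $i$, the slopes of $F_{x,\theta}$ are $-1,-x_i,1$. So it is convex and 1-Lipschitz, with subgradient $G_{x,\theta}$. Moreover,

$$F_{x,\theta}(v)-F_{x',\theta}(v)=-\langle x-x',[v]_\theta\rangle,\qquad\|[v]_\theta\|_2^2\le\theta\|v\|_1.\tag{6}$$

### 2.2 Numerical Problems of Randomized Learners

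**Theorem 1.** *If $32\sqrt{Q\ln(500T^2)/d}\le\rho\le1$, then every learner, randomized or not, has*
$$\mathrm{Reg}_\rho+B\cdot\mathrm{Dev}_\rho\ge\tfrac18.$$

*Proof.* Put $\theta=32Q/d$ and $f_t=\max(F_{X_t,\theta},F_{X'_t,\theta})$, with labels drawn independently of the seed. Consider two *ideal* runs, which receive $G_{X_t,\theta}(w_t)$ and $G_{X'_t,\theta}(w'_t)$. Given the seed, $w_t$ is $\mathcal F_t$-measurable and $w'_t$ is $\mathcal F'_t$-measurable. By (c),

$$\begin{aligned}\mathbb E[f_t(w_t)+f_t(w'_t)]&\ge-\mathbb E\langle X_t,[w_t]_\theta\rangle-\mathbb E\langle X'_t,[w'_t]_\theta\rangle\\&=-\mathbb E\langle Z_t,[w_t]_\theta-[w'_t]_\theta\rangle\ \ge\ -5B\,\mathbb E\|w_t-w'_t\|_1.\end{aligned}\tag{7}$$

We show that the ideal answers are usually $\rho$-answers. Consider two conditions.

1. Each of $a^*,a_0^\circ,\dots,a_{T-1}^\circ$ occurs as $a_i$, with $\xi_i=1$, for at least $d/(4Q)=8/\theta$ features.
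2. For all $t$ and both $w\in\{w_t,w'_t\}$, we have $|\langle X_t-X'_t,[w]_\theta\rangle|\le\rho/2$.

By the Chernoff bound and (4), the probability $p$ that either fails satisfies

$$p\le(T+1)e^{-d/(16Q)}+4Te^{-\rho^2d/(1024Q)}\le\frac1{100T}.$$

Suppose both hold, and let $w\in\{w_t,w'_t\}$. At least $6/\theta$ features have $X_{t,i}-X'_{t,i}\ge\frac12$ and $|w_i|\le\theta/2$. Each of these weights can move by $\theta/2$ in either direction without being clipped. Moving them in a common direction, by at most $\rho$ in total, gives a point $\tilde w$ with $\langle X_t-X'_t,[\tilde w]_\theta\rangle=0$.

By (6), both pieces of $f_t$ are active at $\tilde w$. The move changes neither $G_{X_t,\theta}$ nor $G_{X'_t,\theta}$. Hence both are $\rho$-answers at $w$.

Define two actual oracles that return the ideal answer when it is a $\rho$-answer, and an exact subgradient otherwise. Their runs equal the ideal runs except with probability at most $p$. Under condition 1, let $u$ be uniform on the features with $a_i=a^*$ and $\xi_i=1$, so that $f_t(u)=-\frac12$ for every $t$. Otherwise let $u=0$.

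The losses, the oracles and $u$ depend only on the labels. Since $|f_t|\le1$ on $W$, averaging (7) over $t$ gives

$$2\,\mathrm{Reg}_\rho\ge(1-p)-4p-5B(\mathrm{Dev}_\rho+2p)\ge\tfrac45-5B\,\mathrm{Dev}_\rho.$$

The claim follows. ∎

### 2.3 Numerical Problems of Deterministic Learners

For deterministic learners we can take $\rho=0$. The answers must then be exact subgradients of one convex function, which requires

$$\langle g_t-g'_t,\,w_t-w'_t\rangle\ge0.\tag{8}$$

The difficulty is that $w_t-w'_t$ may be far smaller than the fluctuations in (4). We overcome it by recentering at a point that each run can find from its own history. The next lemma supplies such a point at every scale. Its use of hypercontractivity on the cells of a partition follows lower bounds for locality-sensitive hashing [10].

**Lemma 2.** *Let $\kappa=\lambda/(2+\ln Q)$ and let $\Lambda\ge2$ be an integer. Let $w\in\mathbb R^d$ be any function of $(a_i)_i$, let $w'\in\mathbb R^d$ be any function of $(a'_i)_i$, and put $\delta=\|w-w'\|_1$. There are an exceptional event of probability at most $200e^{-\kappa\Lambda/2}$, and a random finite set $C\subset\mathbb R^d$ independent of the labels, with the following property.*

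*For each nonexceptional outcome of the labels with $\delta>0$, with probability at least $1/(45\Lambda)$ over $C$, the points $w$ and $w'$ have the same unique $\ell_1$-nearest point in $C$, and it is within $3\Lambda\delta$ of both.*

*Proof.* Let $N_\vartheta$ be the averaging operator on $(\Omega^d,\pi^d)$ that keeps each coordinate with probability $\vartheta$ and resamples it otherwise. The General Hypercontractivity Theorem [11, Chapter 10] states that $\|N_\vartheta f\|_q\le\|f\|_2$ whenever $q>2$, all probabilities of $\pi$ are at least $1/Q$, and

$$0\le\vartheta\le(q-1)^{-1/2}Q^{-(1/2-1/q)}.$$

For $1/q=1/2-\kappa$, the right side is at least $(1-2\kappa)(1-\kappa\ln Q)\ge1-\lambda$.

Let $\mu$ be the average of the laws of $w$ and $w'$, which has finite support. Our coupling is a measure-preserving involution followed by $N_{1-\lambda}$. Hölder's inequality therefore gives, for every $A\subset\mathbb R^d$,

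$$\Pr(w,w'\in A)\le\Pr(w\in A)^{1/2+\kappa}\Pr(w'\in A)^{1/2}\le4\mu(A)^{1+\kappa}.\tag{9}$$

Let $R(y)$ be the least radius of a closed $\ell_1$ ball around $y$ with $\mu$-measure at least $e^{-\Lambda}$. The function $R$ is 1-Lipschitz. The exceptional event is $R(w)>\Lambda\delta$.

Consider the part of this event on which $2^j\le R(w)<2^{j+1}$. There, $\delta<2^{j+1}/\Lambda$, and both points lie in $U_j=\{y:2^{j-1}\le R(y)<2^{j+2}\}$. Cut each coordinate axis at the points of an independent Poisson process of intensity $\Lambda2^{-j}$. Two points at distance $\delta$ share a cell with probability $\exp(-\Lambda2^{-j}\delta)$, which is at least $e^{-2}$ for our pair.

For $y\in U_j$, the points closer than $2^{j-1}$ have measure less than $e^{-\Lambda}$. Every other point shares the cell of $y$ with probability at most $e^{-\Lambda/2}$. So $\mathbb E\,\mu(\mathrm{cell}(y))\le2e^{-\Lambda/2}$.

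Apply (9) to each cell intersected with $U_j$, and then Jensen's inequality. This part of the exceptional event has probability at most

$$4e^2\sum_{y\in U_j}\mu(y)\,\mathbb E\big[\mu(\mathrm{cell}(y))^\kappa\big]\le8e^2\mu(U_j)e^{-\kappa\Lambda/2}.$$

Each point lies in at most three sets $U_j$, and $24e^2<200$. Summing over $j\in\mathbb Z$ proves the probability bound.

Let $C$ consist of $n$ independent samples from $\mu$, where $\log_2n$ is uniform on $\{0,\dots,2\Lambda\}$. Fix a nonexceptional outcome with $\delta>0$, and let $M_i$ be the measure of the closed ball of radius $(\Lambda+2i)\delta$ around $w$. Since $M_0\ge e^{-\Lambda}$ and $M_\Lambda\le1$, some $i<\Lambda$ has $M_{i+1}\le eM_i$.

With probability at least $1/(3\Lambda)$, the number $n$ satisfies $\frac12<nM_{i+1}\le1$. Given this, one sample lies in the smaller ball and all the others lie outside the larger ball with probability

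$$nM_i(1-M_{i+1})^{n-1}\ge\frac1{2e^2}>\frac1{15}.$$

The radii differ by $2\delta$, so that sample is the unique nearest point to both $w$ and $w'$. It is within $(\Lambda+2i+1)\delta\le3\Lambda\delta$ of both. ∎

The remaining fluctuation will be absorbed by a bounded monotone map. For $s>0$, apply the following function entrywise:

$$\varphi_s(y)=\operatorname{sgn}(y)\,\frac{\ln\max(1,d^2|y|/s)}{2\ln d}.$$

**Lemma 3.** *If $\|v\|_1,\|v'\|_1\le s$ and $\delta=\|v-v'\|_1\ge4s/d$, then*
$$\langle\varphi_s(v)-\varphi_s(v'),v-v'\rangle\ge\frac{\delta^2}{24s\ln d}.$$

*Proof.* Put $\nu=s/d^2$ and $\bar v_i=\operatorname{sgn}(v_i)(|v_i|-\nu)_+$, and define $\bar v'$ likewise. As a function of $\bar v_i$, the value $\varphi_s(v_i)$ has derivative $1/(2(\nu+|\bar v_i|)\ln d)$. Soft-thresholding is monotone and 1-Lipschitz. Hence the inner product is at least

$$\sum_i\frac{(\bar v_i-\bar v'_i)^2}{2(\nu+|v_i|+|v'_i|)\ln d}\ge\frac{\|\bar v-\bar v'\|_1^2}{6s\ln d},$$

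by Cauchy–Schwarz. Finally, $\|\bar v-\bar v'\|_1\ge\delta-2d\nu\ge\delta/2$. ∎

**Theorem 2.** *There is an absolute constant $d_0$ such that, if $d\ge\max(d_0,Q^9)$, every deterministic learner has*
$$\mathrm{Reg}_0+B\cdot\mathrm{Dev}_0\ge\tfrac18.$$
*This remains true if regret is measured only on linear losses against 1-sparse comparators, and deviation only on maxima of two affine functions.*

*Proof.* Set

$$\alpha=\frac1{40},\qquad\Lambda=\Big\lceil\frac{2(T\ln d+6)}\kappa\Big\rceil,\qquad\varepsilon=\frac{\alpha}{1728\Lambda^2\ln d},\qquad\theta=\frac{\varepsilon^2}{24T\ln d},\qquad J=\lceil2\log_2d\rceil.$$

Since $B\le T$, we have $\Lambda=O(T^3\ln^3d)$ and $1/\theta=O(T^{13}\ln^{15}d)$. Also $QT^{14}\le Q^8\le d^{8/9}$. For $d_0$ large enough,

$$45\Lambda(J+1)^2\le\frac d4,\qquad\theta\ge d^{-2},\qquad\frac{2T}{\alpha\theta}<\frac d{2Q},\qquad e^{-d/(8Q)}\le d^{-3T}.\tag{10}$$

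*The answers.* Each round has parameters $(C,j,j')$, where $C\subset\mathbb R^d$ is finite and $j,j'\in\{0,\dots,J\}$. They do not depend on the outcome of the labels.

For the first run, let $c$ be the point of $C$ nearest to $w_t$, with ties broken by a fixed rule. Put $v=w_t-c$ and $s=2^j\lceil\|v\|_1\rceil_2$, with $s=1$ if $v=0$. The answer is

$$g_t=\tfrac13\big(G_{X_t,\theta s}(v)+\alpha\varphi_s(v)+G_{0,\alpha\theta}(w_t)\big).\tag{11}$$

Define $c',v',s',g'_t$ in the same way from $w'_t$, $X'_t$ and $j'$. Since $\|\varphi_s(v)\|_\infty\le1$, the answers lie in $[-1,1]^d$. By induction, $w_t$ is $\mathcal F_t$-measurable and $w'_t$ is $\mathcal F'_t$-measurable.

*Enforcing (8).* Let $E_t$ be the event that (8) holds in all rounds before $t$. We choose the parameters inductively so that $\Pr(E_t)\ge d^{-t}$.

Suppose the earlier parameters are fixed. Draw $C$ from Lemma 2 applied to $w_t,w'_t$, and draw $j,j'$ independently and uniformly. The exceptional event has probability at most $d^{-T}/2$. Write $\delta=\|w_t-w'_t\|_1$.

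Say that the round is *matched* if $\delta=0$, or if all of the following hold:

- the centers agree, $c=c'$;
- the number $s_*=\lceil\max(\|v\|_1,\|v'\|_1)\rceil_2$ is at most $6\Lambda\delta$;
- replacing $s$ and $s'$ by $s_*$ changes neither answer.

Lemma 2 supplies the first two conditions. Given these, some $j$ satisfies the third for the first run. Indeed, if $\|v\|_1>s_*/d^2$, some $j\le J$ gives $s=s_*$. Otherwise take $j=J$. Then $v$ has norm at most $d^{-2}$ times either scale, so at both scales the first term in (11) is $-X_t$ and the second is zero. The same applies to $j'$. By (10), each nonexceptional outcome is matched with probability at least $4/d$.

Say that the round is *typical* if

$$|\langle X_t-X'_t,[v]_{\theta\hat s}\rangle|\le\varepsilon\hat s\quad\text{for every power of two }\hat s\ge\|v\|_1,$$

and the same holds for $v'$. The inequality is automatic for $\hat s\ge2\|v\|_1/\varepsilon$. This leaves at most $1+\log_2(2/\varepsilon)\le d/4$ scales for each run, all determined by that run's history. By (4) and (6), each fails with probability at most $2e^{-\varepsilon^2/(8\theta)}=2d^{-3T}$. So, for every choice of parameters, the round is typical except with probability at most $d^{-T}$.

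A matched and typical round satisfies (8). This is clear if $\delta=0$. Otherwise $w_t-w'_t=v-v'$, and the two subgradient inequalities together with (6) give

$$\langle G_{X_t,\theta s_*}(v)-G_{X'_t,\theta s_*}(v'),v-v'\rangle\ge-\langle X_t-X'_t,[v]_{\theta s_*}-[v']_{\theta s_*}\rangle\ge-2\varepsilon s_*.$$

Since $\delta\ge s_*/(6\Lambda)\ge4s_*/d$, Lemma 3 gives

$$\alpha\langle\varphi_{s_*}(v)-\varphi_{s_*}(v'),v-v'\rangle\ge\frac{\alpha s_*}{864\Lambda^2\ln d}=2\varepsilon s_*.$$

The last term of (11) is monotone in $w_t$, so it contributes a nonnegative amount. This proves (8).

Averaged over the parameters, $\Pr(E_{t+1})$ is therefore at least

$$\Big(d^{-t}-\tfrac12d^{-T}\Big)\frac4d-d^{-T}\ge d^{-t-1}.$$

Fix parameters that achieve this bound. This completes the induction.

*Choosing the losses.* Consider the following requirements: $a^*$ occurs at least $d/(2Q)$ times in each of $(a_i)_i$ and $(a'_i)_i$, and for every $t$,

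$$|\langle X_t-Z_t,[w_t]_{\alpha\theta}\rangle|\le\alpha,\qquad|\langle X'_t+Z_t,[w'_t]_{\alpha\theta}\rangle|\le\alpha.\tag{12}$$

Since $\Lambda\ge B$, we have $\alpha/(72B^2\theta)\ge3T\ln d$. By (5), (10) and the Chernoff bound, the requirements fail with probability at most $(4T+2)d^{-3T}<d^{-T}$. Fix an outcome in $E_T$ that meets them.

Put $m_t=(w_t+w'_t)/2$ and

$$f_t(u)=\max\big(\langle g_t,u-m_t\rangle,\ \langle g'_t,u-m_t\rangle\big).$$

By (8), $g_t\in\partial f_t(w_t)$ and $g'_t\in\partial f_t(w'_t)$. The two runs thus use exact subgradients of the same losses, and

$$\frac1T\sum_{t<T}\|w_t-w'_t\|_1\le\mathrm{Dev}_0.\tag{13}$$

*Bounding the regret.* The first run is also the learner's run on the linear losses $\langle g_t,\cdot\rangle$. The vector $y=G_{X_t,\theta s}(v)$ differs from $-X_t$ in at most $1/\theta$ entries. Comparing entry by entry,

$$\langle y+G_{0,\alpha\theta}(w_t),w_t\rangle\ge\langle y,[w_t]_{\alpha\theta}\rangle\ge-\langle X_t,[w_t]_{\alpha\theta}\rangle-2\alpha.$$

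With (11) and (12), this gives $3\langle g_t,w_t\rangle\ge-\langle Z_t,[w_t]_{\alpha\theta}\rangle-4\alpha$.

Over all rounds, at most $2T/(\alpha\theta)$ features ever have $|v_i|>\theta s$ or $|w_{t,i}|>\alpha\theta$. By (10), some feature $i$ with $a_i=a^*$ never does. It satisfies $3g_{t,i}\le-\frac12+\alpha$ in every round. Comparison with $e_i$ yields

$$3\,\mathrm{Reg}_0\ge\tfrac12-5\alpha-\frac1T\sum_{t<T}\langle Z_t,[w_t]_{\alpha\theta}\rangle.$$

The second run gives the same inequality with $w'_t$ and $-Z_t$. Adding the two and using (13), we obtain $6\,\mathrm{Reg}_0\ge\frac34-5B\,\mathrm{Dev}_0$, which proves the theorem. ∎

**Corollary 1.** *There is an absolute $c>0$ such that the following hold for large $d$ and $T\ge2$.*

1. *If $T\le d^{c/\ln\ln d}$, every deterministic learner has $\mathrm{Reg}_0+\mathrm{Dev}_0\ge1/16$.*
2. *If $T\le d^{1/30}$, every deterministic learner has $\mathrm{Reg}_0+\lceil\log_2d\rceil\,\mathrm{Dev}_0\ge1/8$.*
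3. *If $T\le d^{o(1/\ln\ln d)}$, a randomized learner can have $\mathrm{Reg}_\rho+\mathrm{Dev}_\rho<1/16$ only if $\rho\le d^{-1/2+o(1)}$.*

*Proof.* With $B=2$ we have $\ln Q=O(\ln T\cdot\ln\ln d)$. Theorem 2 then gives part 1, and Theorem 1 gives part 3.

For part 2, take $B=\min(T,\lceil\log_2d\rceil)$. If $B=T$, then $Q=7T^2$. Otherwise $7L\le B$ for large $d$, so $Q\le T^2B^L\le BT^3$. In both cases $Q^9\le d$ for large $d$. ∎

**Discussion.** In Theorem 2, each answer is the unique gradient of $f_t$ at points arbitrarily close to the query. Arbitrarily small rounding errors can therefore produce the two runs.

At accuracy $\epsilon=1/(20\log_2d)$, part 2 and the gradient descent baseline show that the shortest horizon for deterministic learning with regret and deviation at most $\epsilon$ is $d^{\Theta(1)}$. Without the stability requirement it is $O(\log^3d)$.

## 3 Efficient and Numerically Stable Learning with a Shared Seed

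Section 3.1 describes a learner that matches the order of precision in Theorem 1. Sections 3.2 and 3.3 bound its regret and its deviation.

### 3.1 The Proposed Method

The method adds two known devices to exponentiated gradient [9]. It perturbs the model, as in randomized smoothing [6], so that a query is unlikely to fall near a kink. It also rounds each answer to a randomly shifted grid, as in replicable learning [8, 1].

Its state is an integer vector, so errors do not accumulate in it. Errors in evaluating line 4 are covered by the definition of a $\rho$-answer. Each round takes $O(d)$ operations.

**Algorithm 1: Dithered Exponentiated Gradient**

1. **Input:** horizon $T\ge2$ and a seed. Put $h=1/\sqrt T$ and $\eta=\frac13\sqrt{2\ln(2d)/T}$.
2. **Initialize** $N=0\in\mathbb Z^d$. For $t=0,\dots,T-1$, perform lines 3–6.
3. From the seed, draw independent uniform $\zeta_t\in[-h/d,h/d]^d$ and $U_t\in[0,1)$.
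4. Put $p_{t,i}=-\sinh(\eta hN_i)\big/\sum_j\cosh(\eta hN_j)$ and $w_t=(1-h)p_t+\zeta_t$.
5. Play $w_t$ and receive $g_t$.
6. Put $n_{t,i}=\lfloor g_{t,i}/h+U_t\rfloor$ for each $i$, and add $n_t$ to $N$.

### 3.2 Regret of the Proposed Method

**Theorem 3.** *For $\rho\le1$, Algorithm 1 has*
$$\mathrm{Reg}_\rho\le3\sqrt{\frac{2\ln(2d)}T}+\frac4{\sqrt T}+4\rho.$$

*Proof.* We have $w_t\in W$ and $\|w_t-p_t\|_1\le2h$. Put $q_t=hn_t$. Let $\hat g_t$ be the exact subgradient in the definition of the $\rho$-answer $g_t$. Then $\|q_t-\hat g_t\|_\infty\le h+\rho$ and $\|q_t\|_\infty\le3$. For $u\in W$,

$$f_t(w_t)-f_t(u)\le\langle\hat g_t,w_t-u\rangle+2\rho\le\langle q_t,p_t-u\rangle+4h+4\rho.$$

The vector $p_t$ is the exponentially weighted average of the $2d$ vertices $\pm e_i$ for the losses $\langle q_t,\cdot\rangle$. These losses lie in an interval of length 6. The standard bound [5, Theorem 2.2] gives

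$$\sum_{t<T}\langle q_t,p_t-u\rangle\le\frac{\ln(2d)}\eta+\frac{36\eta T}8=3\sqrt{2T\ln(2d)}.\qquad∎$$

### 3.3 Stability of the Proposed Method

**Theorem 4.** *Let $0<\gamma<1$ and $0<\rho\le\gamma^2/(36d^3T^4)$, and fix the losses. With probability at least $1-\gamma$ over the seed, Algorithm 1 produces the same sequence $w_0,\dots,w_{T-1}$ for every choice of $\rho$-answers. In particular, $\mathrm{Dev}_\rho\le2\gamma$.*

*Proof.* Follow a reference run with a fixed exact oracle, and let $\tau=2\sqrt{\rho h/d}$. By convexity and the Lipschitz bound, entry $i$ of every $\rho$-answer at $w_t$ lies in

$$I_{t,i}=\Big[\frac{f_t(w_t)-f_t(w_t-\tau e_i)-2\rho}\tau-\rho,\ \ \frac{f_t(w_t+\tau e_i)-f_t(w_t)+2\rho}\tau+\rho\Big].$$

Condition on the past and on the other entries of $\zeta_t$. Then $y=w_{t,i}$ is uniform on an interval of length $2h/d$. Let $\Delta(y)=(f_t(w_t+\tau e_i)-f_t(w_t))/\tau$, which lies in $[-1,1]$. The integral of $\Delta(y)-\Delta(y-\tau)$ over any interval telescopes and is at most $2\tau$. Hence

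$$\mathbb E|I_{t,i}|\le\frac{\tau d}h+\frac{4\rho}\tau+2\rho\le6\sqrt{\rho d/h}.$$

The shift $U_t$ is independent of $I_{t,i}$. So the map $g\mapsto\lfloor g/h+U_t\rfloor$ is nonconstant on $I_{t,i}$ with probability at most $\mathbb E|I_{t,i}|/h$. Summing over $t$ and $i$ gives at most $6d^{3/2}T^{7/4}\sqrt\rho\le\gamma$.

Outside this event, every $\rho$-answer at $w_t$ yields the same $n_t$. By induction, every run agrees with the reference run. ∎

## 4 Conclusions

The numerical cost that Xie et al. [14] attributed to mirror descent applies, in the sense of forward error, to every attribute-efficient learner with subgradient feedback. At a fixed small accuracy, no deterministic learner is stable at any precision. With a shared seed, the required precision is $\Theta(\log d)$ bits: at least $(\frac12-o(1))\log_2d$ and at most $(3+o(1))\log_2d$.

The lower bounds use nonsmooth losses that change between rounds. They do not cover a fixed objective or learners that can query earlier losses again. Algorithm 1 competes with sparse models, but its own iterates are dense. The leading constant of the precision remains open. So does the shortest stable deterministic horizon at constant accuracy, which lies between $d^{\Omega(1/\log\log d)}$ and $O(d^2)$.
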